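# Inapproximability of energy-based controllability maximization without candidate actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complexity of designing the input matrix of an $n$-dimensional linear networked system when its entries can be chosen freely in a box. For every fixed number of inputs, every fixed rational or infinite horizon, and every $\delta>0$, we prove that the optimal worst-case and average control energies are NP-hard to approximate within a factor $2^{n^{1-\delta}}$. No sparsity constraint is needed. The result holds for stable positive systems whose network consists of one directed path per input and a single additional edge, with edge weights $1/2$, $1$, and $2$. For single-input discrete-time systems on acyclic networks with signed weights of logarithmic bit length, it is NP-hard even to distinguish an optimal worst-case energy below an absolute constant from one above $2^{n^{1/2-\delta}}$. In contrast, without a sparsity constraint, a random input matrix is optimal up to a polynomial factor, with probability at least $1/2$, for every power mean of the Gramian eigenvalues from the geometric mean to the arithmetic mean.

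## I. Introduction

Controllability of a large network is useful in practice only if the state can be moved with a reasonable input energy [1], [2]. This energy is usually studied for the linear model

$$\dot x(t)=Ax(t)+Bu(t),\tag{1}$$

where $A\in\mathbb R^{n\times n}$ describes the network and $B\in\mathbb R^{n\times m}$ is the design variable.

In [2], [3], the columns of $B$ are selected from a list of candidates. Several selection problems of this kind are hard to approximate, including minimal controllability [4], minimal reachability [5], and sensor selection for Kalman filtering [6]. In each of them, a discrete choice is part of the formulation.

Sato and Takeda [7] removed the candidates. They maximized the trace of the controllability Gramian under box and sparsity constraints by a projected gradient method. The trace served as a substitute for the worst-case and average energies, and the Gramians they obtained were numerically singular. One would therefore like to optimize the energies themselves.

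Chen and Belabbas [8] solved such a problem for a single input and a class of symmetric matrices. Geshkovski and Zuazua [9] studied general matrices through the Brunovsky form. Trélat and Zuazua [10] analyzed a semidefinite relaxation and showed that the small-time single-input optimum is governed by a maximal Krylov height, which they computed for normal matrices with simple spectrum. Belabbas [11] gave conditions under which the related sensor design problem is solved by a gradient flow. However, to our knowledge, it has remained unknown whether these continuous design problems can be solved efficiently, even approximately, for a general network.

We show that they cannot unless $\mathrm P=\mathrm{NP}$. Our contributions are the following.

- For fixed $m$ and a fixed rational or infinite horizon, the optimal worst-case and average energies are NP-hard to approximate within $2^{n^{1-\delta}}$ (Theorem 1). This holds without a sparsity constraint, for signed and for nonnegative $B$, and for a Hurwitz and Metzler matrix $A$. When $m=1$, the network is a directed path with one shortcut. The same factor applies to the maximal Krylov height and, if unstable systems are allowed, to actuator design for linear quadratic control and sensor design for Kalman filtering.
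- For single-input discrete-time systems on acyclic networks with signed weights, it is NP-hard to distinguish bounded worst-case energy from energy at least $2^{n^{1/2-\delta}}$ (Theorem 2). Thus the difficulty is not confined to networks for which every design is expensive.
- Without a sparsity constraint, the power mean of order $p$ of the Gramian eigenvalues is approximated within a polynomial factor by random sampling when $0\le p\le1$ (Theorem 3). Because Theorem 1 covers every $p<0$, the transition occurs exactly at the determinant.

Section II formulates the problems. Sections III, IV, and V prove Theorems 1, 2, and 3, respectively, and Section VI concludes the paper.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_\infty$ is the largest modulus of an entry, and $\|B\|_0$ is the number of nonzero entries. The all-ones matrix is $\mathbf E$, and inequalities involving it are entrywise. The coefficient of $z^k$ in a series $f$ is $[z^k]f$.

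## II. Problem settings

The controllability Gramian of system (1) is

$$\mathcal C_T(B):=\int_0^T e^{At}BB^\top e^{A^\top t}\,dt,$$

where $T=\infty$ is allowed if $A$ is Hurwitz. We consider the indices

$$\Phi_p(B):=\Big(\frac1n\operatorname{tr}\mathcal C_T(B)^p\Big)^{1/p},\qquad -\infty\le p\le 1,$$

with $\Phi_0:=(\det\mathcal C_T)^{1/n}$ and $\Phi_{-\infty}:=\lambda_{\min}(\mathcal C_T)$. For $p\le 0$, we set $\Phi_p(B)=0$ if the Gramian is singular.

The least energy needed to reach $x$ from the origin is $x^\top\mathcal C_T(B)^{-1}x$. Hence $1/\Phi_{-\infty}$ and $1/\Phi_{-1}$ are the worst-case and average energies over unit targets. The following problems are those of [7] when $p=1$.

> **Problem 1:** Given $A$ and $s\le nm$, maximize $\Phi_p(B)$ subject to $\|B\|_0\le s$ and $-\mathbf E\le B\le\mathbf E$.

> **Problem 2:** Given a Metzler matrix $A$ and $s\le nm$, maximize $\Phi_p(B)$ subject to $\|B\|_0\le s$ and $0\le B\le\mathbf E$.

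The entries of $A$ are rational, and $m$, $T$, and $p$ are fixed. The choice $s=nm$ removes the sparsity constraint. An algorithm *approximates* a problem within a given factor if it returns either the optimal value up to that factor or a rational feasible point whose value is optimal up to that factor.

**Remark 1.** The set $\operatorname{tr}(B^\top B)\le1$, which corresponds to the budget in [10], lies between the box of Problem 1 and that box scaled by $(nm)^{-1/2}$. Since $\Phi_p$ is homogeneous of degree two, Theorem 1 below also holds for this constraint.

## III. Inapproximability of Problems 1 and 2

In this section, we prove the following theorem.

**Theorem 1.** *Fix $m\ge1$, $p\in[-\infty,0)$, $\delta\in(0,1)$, and a horizon $T$ that is a positive rational or $\infty$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates Problem 1 or Problem 2 within a factor $2^{n^{1-\delta}}$. This holds for $s=nm$, and more generally for any prescribed $s\ge n^\delta$, even if*

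$$A=M-aI,\qquad a=\begin{cases}4&(T<\infty),\\ n&(T=\infty),\end{cases}\tag{2}$$

*where $M$ is the weighted adjacency matrix of $m$ disjoint directed paths with one additional forward edge, and all edge weights belong to $\{1/2,1,2\}$.*

The idea is as follows. An input vector corresponds to a polynomial, and the energy is a weighted norm of the coefficients of its reciprocal. Rising and falling weights along a path force prescribed coefficients of both series to be nearly zero. Such conditions can express satisfiability.

### A. Energy and the Kalman matrix

Let $n=m\nu$ and $M^\nu=0$, and put

$$K:=[B,MB,\dots,M^{\nu-1}B].$$

The pair $(M-aI,B)$ is controllable if and only if $K$ is invertible. In that case, let $Q\in\mathbb R^{m\times n}$ be the last block row of $K^{-1}$. Then $QM^jB=I$ for $j=\nu-1$, and $QM^jB=0$ for all other $j\ge0$. Consequently, block row $k$ of $K^{-1}$ is $QM^{\nu-1-k}$ for $0\le k<\nu$.

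It is known that $Q$ governs the energy as $T\to0$ [10], [12]. We need an estimate at fixed $T$ that is uniform in the dimension. Define

$$\theta:=\frac{2\nu-1}{T^{2\nu-1}}\Big(\frac{(2\nu-2)!}{(\nu-1)!}\Big)^2\quad(T<\infty),\qquad \theta:=(2n)^{2\nu-1}\quad(T=\infty).$$

**Lemma 1.** *There are constants $\kappa$ and $\nu_0$, depending only on $T$, with the following property. If $\nu\ge\nu_0$, $M^\nu=0$, $\|M\|\le3$, $A$ is given by (2), and $K$ is invertible, then*

$$\kappa^{-1}\theta\|Q\|^2\le\|\mathcal C_T(B)^{-1}\|\le\kappa\theta\|Q\|^2.$$

*Proof.* Let $\pi_l$ be the monic orthogonal polynomials in $L^2([0,T],e^{-2at}dt)$. Put $\rho=T$ if $T<\infty$, and $\rho=2$ otherwise. Then

$$\|t\chi\|\le\rho\|\chi\|\qquad(\deg\chi\le\nu-2).$$

For $T=\infty$, this follows from the three-term Laguerre recurrence, which gives the bound $4\nu/(2a)\le2$. By minimality of monic orthogonal polynomials, $\|\pi_{l+1}\|\le\rho\|\pi_l\|$ for $l\le\nu-2$. Every zero $t_0$ of $\pi_l$, $l<\nu$, lies in $[0,\rho]$, because $t_0=\langle t\chi,\chi\rangle/\|\chi\|^2$ with $\chi=\pi_l/(t-t_0)$.

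Let $\mu_{l,j}\in[0,\rho^j]$ be the mean product of $j$ zeros of $\pi_l$ drawn without replacement, with $\mu_{l,j}=0$ for $j>l$. Then $\pi_l^{(l-j)}(0)=(-1)^jl!\,\mu_{l,j}/j!$ for $j\le l$. Set

$$\gamma_l:=\frac{l!}{\|\pi_l\|},\qquad q_l(z):=\sum_{j\ge0}\mu_{l,j}\frac{(-z)^j}{j!}.$$

We have $\mathcal C_T(B)=K(\Gamma\otimes I_m)K^\top$, where $\Gamma$ is the Gram matrix of the polynomials $t^k/k!$, $0\le k<\nu$. Moreover,

$$(\Gamma^{-1})_{jk}=\sum_{l<\nu}\frac{\pi_l^{(j)}(0)\,\pi_l^{(k)}(0)}{\|\pi_l\|^2}.$$

The formula for the block rows of $K^{-1}$ therefore gives

$$\mathcal C_T(B)^{-1}=\sum_{l<\nu}V_l^\top V_l,\qquad V_l:=\gamma_l\,QM^{\nu-1-l}q_l(M).$$

Since $\gamma_l\le\rho\gamma_{l+1}/(l+1)$, we have $\gamma_{\nu-1-i}\le\gamma_{\nu-1}\rho^i/i!$. Also $\|q_l(M)\|\le e^{3\rho}$. Hence

$$\sum_l\|V_l\|\le e^{6\rho}\gamma_{\nu-1}\|Q\|.$$

For the lower bound, take $l=\nu-1$ and let $\bar t$ be the mean of the zeros of $\pi_l$. Comparing sampling with and without replacement gives $|\mu_{l,j}-\bar t^{\,j}|\le j^2\rho^j/l$ for all $j$. Thus, for large $\nu$,

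$$\|q_l(M)-e^{-\bar tM}\|\le\frac1l\sum_j\frac{j^2(3\rho)^j}{j!}\le\frac12e^{-3\rho}.$$

The least singular value of $e^{-\bar tM}$ is at least $e^{-3\rho}$, so $\|V_{\nu-1}\|\ge\frac12e^{-3\rho}\gamma_{\nu-1}\|Q\|$.

Finally, the norms of the monic Laguerre polynomials give $\gamma_{\nu-1}^2=\theta$ for $T=\infty$. For $T<\infty$, comparison with the monic Legendre polynomials gives $\theta\le\gamma_{\nu-1}^2\le e^{8T}\theta$. ∎

We compute $Q$ in polynomial coordinates, a standard device in linear systems theory [13]. Choose $m$ bases $(f_k^\beta)_{0\le k<\nu}$, $1\le\beta\le m$, of $\mathbb R[z]/(z^\nu)$. Identify a state $\xi=(\xi_{\beta,k})$ with the vector $F_\xi(z)$ whose components are $\sum_k\xi_{\beta,k}f^\beta_k(z)$, and let $M$ represent multiplication by $z$.

The columns of $B$ then form an $m\times m$ polynomial matrix $H(z)$. Writing $u(z)=\sum_ku_kz^k$, we have

$$Ku=\xi\iff H(z)u(z)\equiv F_\xi(z)\pmod{z^\nu}.\tag{3}$$

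Thus $K$ is invertible exactly when $H(0)$ is invertible, and then

$$Q\xi=[z^{\nu-1}]\,H(z)^{-1}F_\xi(z).\tag{4}$$

### B. Satisfiability and reciprocal series

Given a positive integer $\tau$ and a finite set $S\not\ni\tau$ of positive integers, call a real polynomial *admissible* if it has the form

$$h(w)=1+w^\tau+\sum_{l\in S}h_lw^l.$$

**Lemma 2.** *From a 3-CNF formula with $J\ge2$ clauses, one can compute in polynomial time an odd integer $D$ with $J\le D\le J^{O(1)}$, an even integer $\tau$, and sets $S\not\ni\tau$ and $Z$ of even integers, all lying in $(0,D)$, such that the following hold.*

1. *Every admissible $h$ satisfies $(h-1)^4\equiv0\pmod{w^{D+1}}$.*
2. *If the formula is satisfiable, some admissible $h$ with coefficients in $[0,2]$ satisfies $[w^l]h^{-1}=0$ for all $l\in Z$.*
3. *If it is unsatisfiable, every admissible $h$ with coefficients of modulus at most $\Lambda$ satisfies*
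$$\max_{l\in Z}\big|[w^l]h^{-1}\big|\ge(12\Lambda)^{-6J-2}.$$

*Proof.* Introduce symbols $e_0,\dots,e_J$, and symbols $e_\ell$ for both literals $\ell$ of each variable that occurs. The following formal expressions, called generators, will be the exponents of $h-1$.

| Generator | Range | Weight | Coefficient in $h$ |
|---|---|---|---|
| $e_j$ | $0\le j\le J$ | 1 | $t_j$, with $t_0=1$ |
| $e_\ell$ | all literals | 1 | $x_\ell$ |
| $2e_0+e_{j-1}-e_j$ | $1\le j\le J$ | 2 | $r_j$ |
| $3e_j-e_\ell$ | $\ell$ in clause $j$ | 2 | $y_{j\ell}$ |

The *tests* are $2e_0+e_{j-1}$ and $3e_j$ for $1\le j\le J$, and $e_\ell+e_{\neg\ell}$ for each variable.

Number the symbols $1,\dots,N$, and put

$$Y=5N^4,\qquad v_i=i+i^2Y+i^3Y^2+i^4Y^3,\qquad V=v_N.$$

A sum of $k\le4$ of the numbers $v_i$ determines the first four power sums of their indices. For given $k$, it therefore determines the multiset of indices. Give symbol $i$ the value $2(20V+v_i)$ and extend linearly. Let $\tau$ be the value of $e_0$, let $S$ consist of the values of the other generators, and let $Z$ consist of the values of the tests. Set $D=140V+1$.

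A sum of generators of total weight $k$ has its value in $[39kV,43kV]$. This proves 1) and shows that equal values below $D$ have equal weights. Suppose two generators have the same value, or a sum of generators has the value of a test. Moving the negative symbols across gives an equality between sums of the same number of symbols, at most four on each side. The equality therefore holds formally.

By 1), $h^{-1}\equiv1-(h-1)+(h-1)^2-(h-1)^3$ modulo $w^{D+1}$. A generator of weight two can contribute to a test only together with the symbol that cancels its negative term. Hence the coefficients of $h^{-1}$ at the three kinds of tests are

$$2r_jt_j-c_jt_{j-1},\qquad 2\sum_{\ell\text{ in clause }j}x_\ell y_{j\ell}-t_j^3,\qquad 2x_\ell x_{\neg\ell},\tag{5}$$

where $c_1=1$ and $c_j=3$ for $j\ge2$.

Given a satisfying assignment, take $t_j=1$ and $r_j=c_j/2$, and let $x_\ell\in\{0,1\}$ be the truth value of $\ell$. In each clause, set $y_{j\ell}=1/2$ for one true literal and $y_{j\ell}=0$ for the others. This proves 2).

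For 3), put $\alpha=1/(12\Lambda)$ and suppose that all expressions in (5) have modulus less than $\alpha^{6J+2}$. The first expression gives $|t_j|\ge\alpha^j$ by induction. The second then shows that every clause contains a literal with $|x_\ell|\ge\alpha^{3J+1}$. By the third, no two such literals are complementary. Declaring them true satisfies the formula. ∎

### C. Proof of Theorem 1

*Construction.* Apply Lemma 2. By repeating clauses, we may assume that $J$ exceeds any given constant. Fix an integer $k_0>2/\delta$, and put

$$L=D^{k_0},\qquad P=5L,\qquad \nu=DP+1,\qquad n=m\nu.$$

For $0\le l\le D$, define the window $I_l=\{0\le k<\nu:|k-lP|\le L\}$. On the first path, set

$$\sigma^1_l=\begin{cases}1& l\in\{0\}\cup S,\\-1& l\text{ odd and }D-l\notin Z,\\0&\text{otherwise.}\end{cases}$$

On each path $\beta\ge2$, set $\sigma_0^\beta=1$, $\sigma_D^\beta=-1$, and $\sigma_l^\beta=0$ otherwise. Define

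$$\omega_k^\beta=2^{-L+\sigma_l^\beta(L-|k-lP|)}\quad(k\in I_l),$$

and $\omega^\beta_k=2^{-L}$ outside the windows. We use the bases $f_k^\beta=\omega_k^\beta z^k$, with the one exception

$$f_k^1=\omega_k^1z^k(1+z^{\tau P})\qquad(0\le k\le L).$$

Multiplication by $z$ gives an edge from node $k$ to node $k+1$ of each path, with weight $\omega_k^\beta/\omega^\beta_{k+1}\in\{1/2,1,2\}$. There is exactly one further edge, which comes from

$$zf_L^1=f^1_{L+1}+f^1_{\tau P+L+1}.$$

Thus $M$ has the stated form and $\|M\|\le3$. The matrix $A$ in (2) is Metzler and Hurwitz, and it is computed in polynomial time.

*Satisfiable formulas.* Take $h$ from Lemma 2, part 2). Let the first column of $B$ have entry $1/2$ at node $0$ and entry $h_l/2$ at node $lP$, $l\in S$, of the first path. Let column $\beta\ge2$ have entry $1$ at node $0$ of path $\beta$. All other entries are zero. Then $0\le B\le\mathbf E$, $\|B\|_0\le D+m\le n^\delta$, and

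$$H(z)=\operatorname{diag}\big(h(z^P)/2,1,\dots,1\big).$$

We evaluate (4) on the first path. Only the nodes $lP$ can contribute. The contribution vanishes for even $l$, because $h^{-1}$ and $1+w^\tau$ are even functions and $D$ is odd. It also vanishes if $D-l\in Z$. For the remaining $l$, it equals $2\cdot4^{-L}[w^{D-l}]h^{-1}$.

The coefficients of $h-1$ sum to at most $D-1$. By Lemma 2, part 1), the moduli of the coefficients of $h^{-1}$ up to degree $D$ therefore sum to at most $D^3$. Each other path contributes a single entry $4^{-L}$ in its own row of $Q$. Hence

$$\|Q\|\le2D^3\,4^{-L}.\tag{6}$$

*Unsatisfiable formulas.* Let $B$ be any matrix with $-\mathbf E\le B\le\mathbf E$ for which $K$ is invertible, and put

$$\Lambda=n\max\{1,4^L\|Q\|\}.$$

Call a quantity *moderate* if its entries are bounded by $\Lambda^C$, and *negligible* if they are bounded by $\Lambda^C2^{-L}$. Here $C$ is an absolute constant, which increases a bounded number of times below. Note that $m,D,\nu\le\Lambda$.

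Write $H=\sum_iH_iz^i$ and $H^{-1}=\sum_iG_iz^i$. The box constraint gives the first of two coefficient bounds.

(a) Every $H_i$ is moderate. Its row $\beta$ is negligible unless $i\in I_l$ with $\sigma_l^\beta=1$, or $\beta=1$ and $i\in I_\tau$. For $|j|\le L$, the first row of $H_{\tau P+j}-H_j$ is negligible, where $H_j=0$ for $j<0$.

For $k>L$, equation (4) shows that column $(\beta,k)$ of $Q$ is $\omega^\beta_k$ times column $\beta$ of $G_{\nu-1-k}$. This gives the second bound.

(b) For $i<\nu-1-L$, the matrix $G_i$ is moderate. Its column $\beta$ is negligible unless $i\in I_l$ with $\sigma^\beta_{D-l}=-1$.

For $0\le l<D$, define

$$X_l=\sum_{i\in I_l}H_i,\qquad Y_l=\sum_{i\in I_l}G_i,$$

and let $X(w)=\sum_lX_lw^l$ and $Y(w)=\sum_lY_lw^l$. We write $\approx$ for equality modulo $w^D$ up to negligible coefficients.

Fix $l<D$, and sum the coefficients of $z^i$ in $HH^{-1}=I$ over $|i-lP|\le2L$. All indices involved are less than $\nu-1-L$. By (a) and (b), a product $H_{i'}G_{i''}$ is negligible if either index lies outside the windows. If $i'\in I_{l'}$ and $i''\in I_{l''}$, the product occurs in the sum exactly when $l'+l''=l$, because $P>4L$. The same argument applies to $H^{-1}H=I$. We obtain

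$$X(w)Y(w)\approx I,\qquad Y_0X_0\approx I.\tag{7}$$

Let $x(w)$ be the first row of $X(w)$, let $y(w)$ be the first column of $Y(w)$, and put $g(w)=x(0)y(w)$. By (a), rows $2,\dots,m$ of $X(w)-X_0$ are negligible. Thus (7) gives

$$X_0y(w)\approx(g(w),0,\dots,0)^\top.$$

Multiplying by $Y_0$ yields $y(w)\approx g(w)y(0)$, and hence

$$\big(x(w)y(0)\big)\,g(w)\approx1.$$

By (a) and (7), $x(w)y(0)\approx h(w)$ for an admissible polynomial $h$ with moderate coefficients. By Lemma 2, part 1), the coefficients of $h^{-1}$ below degree $D$ are also moderate. Therefore $g\approx h^{-1}$.

For $l\in Z$, we have $\sigma^1_{D-l}=0$, so (b) shows that $[w^l]g$ is negligible. The same is then true of $[w^l]h^{-1}$. Lemma 2, part 3), now gives

$$(12\Lambda^C)^{-6J-2}\le\Lambda^C2^{-L}.$$

Thus $\Lambda\ge2^{cL/J}$ for an absolute constant $c>0$. For large $J$, this exceeds $n$, so

$$\|Q\|\ge n^{-1}2^{cL/J}\,4^{-L}.\tag{8}$$

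*The gap.* We have $L/J\ge D^{k_0-1}$, $n\le6mD^{k_0+1}$, and $(k_0+1)(1-\delta)<k_0-1$. Hence, for large $J$, the ratio of the bounds (8) and (6) exceeds $2^{n^{1-\delta}}$ times any fixed power of $n$. Also, for $p<0$,

$$\Phi_{-\infty}\le\Phi_p\le n^{1/|p|}\Phi_{-\infty}.$$

By Lemma 1, an approximation of the optimal value within $2^{n^{1-\delta}}$ therefore separates the two cases, since $\theta$ is computable in polynomial time. An approximately optimal $B$ also separates them, because its matrix $Q$ can be computed exactly. Either algorithm would decide 3-SAT. ∎

**Remark 2.** The additional edge is essential. For a single path without it, (4) shows that the last entry of $Q$ is $\omega_{\nu-1}/(\omega_0B_0)$, where $B_0$ is the entry of $B$ at node $0$. Actuating only node $0$, with gain one, makes all other entries of $Q$ vanish. By Lemma 1, this choice minimizes the worst-case energy up to a factor depending only on $T$.

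### D. Consequences for related design problems

For the system $\dot x=\widetilde Ax+Bu$, define $\Pi(B)$ by

$$x(0)^\top\Pi(B)x(0)=\inf_u\int_0^\infty\big(\|x\|^2+\|u\|^2\big)\,dt.$$

By duality, $\Pi(B)$ is also the steady-state error covariance of the Kalman filter with state matrix $\widetilde A^\top$, sensor matrix $B^\top$, and unit noise intensities.

**Corollary 1.** *Fix $m\ge1$ and $\delta\in(0,1)$. The following quantities are NP-hard to approximate within $2^{n^{1-\delta}}$:*

1. *the minimum of $\|\Pi(B)\|$, or of $\operatorname{tr}\Pi(B)$, over $-\mathbf E\le B\le\mathbf E$, for a given and possibly unstable $\widetilde A$;*
2. *the maximal Krylov height of a given matrix $M$,*
$$\max_{\|b\|=1}\operatorname{dist}\big(M^{n-1}b,\operatorname{span}(b,\dots,M^{n-2}b)\big).$$

*Proof.* For 1), take the instances for $T=\infty$ and put $\widetilde A=-A$. The trajectories of finite cost are exactly

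$$x(t)=-\int_t^\infty e^{A(t'-t)}Bu(t')\,dt',\qquad u\in L^2.$$

An uncontrollable $B$ therefore has infinite cost. Otherwise, the least value of $\|u\|_{L^2}^2$ for given $x(0)$ is $x(0)^\top\mathcal C_\infty(B)^{-1}x(0)$. Young's inequality gives

$$\|x\|_{L^2}\le\frac{\sqrt{nm}}{n-3}\|u\|_{L^2}\le\|u\|_{L^2}$$

for large $n$. Hence $\mathcal C_\infty(B)^{-1}\preceq\Pi(B)\preceq2\mathcal C_\infty(B)^{-1}$.

For 2), take $m=1$. The distance equals $1/\|Q\|$ if $K$ is invertible and is zero otherwise. Both claims now follow from (6), (8), and Lemma 1, with the scaling of Remark 1 for 2). ∎

## IV. Bounded versus exponential energy

In the instances of Theorem 1, even the optimal energy is very large. We next show that it is also hard to recognize networks that can be controlled cheaply. We use the discrete-time model of [1], [2] with a single input,

$$x(k+1)=Ax(k)+bu(k).$$

If $A$ is strictly lower triangular and the horizon is at least $n$, the worst-case energy is

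$$\mathcal E(b)=\|K^{-1}\|^2,\qquad K=[b,Ab,\dots,A^{n-1}b],$$

with $\mathcal E(b)=\infty$ if $K$ is singular.

The reduction forces every inexpensive input to correspond to a polynomial without zeros well inside the unit disk. Finding stable polynomials in a given family is a known source of hardness in feedback design [14], [15]. We need a robust version that covers complex coefficients, so we prove it directly. The use of roots of unity to encode satisfiability goes back to Plaisted [16].

We start from not-all-equal 3-SAT, which is NP-complete [17]. For an instance with $d$ variables, let $\ell_1,\dots,\ell_J$ be the coordinates $x_1,\dots,x_d$ together with the signed sums of three variables given by the clauses. The instance is satisfiable if and only if some $x$ has $\ell_j(x)\in\{\pm1\}$ for all $j$. Put

$$\Omega=\{\zeta\in\mathbb C:-2<\operatorname{Re}\zeta<-1/2,\ |\operatorname{Im}\zeta|<4\}.$$

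All implied constants in this section are absolute.

**Lemma 3.** *There is an absolute constant $\eta_1>0$ with the following property. From such an instance, one can compute in polynomial time an integer $U$ with $2J+8\le U\le J^{O(1)}$ and polynomials*

$$g_i(w)=\kappa_iw^{2i}+\tilde g_i(w),\qquad 0\le i\le d.$$

*Here $\kappa_0=1$, $\kappa_i>0$, the exponents of $\tilde g_i$ lie in $[U,24U]$, and all coefficients are rationals of $O(\log J)$ bits. For $x\in\mathbb C^{d+1}$, the polynomial $g_x=\sum_ix_ig_i$ satisfies the following.*

1. *$|g_x(w)|=O(\|x\|_\infty)$ for $|w|\le1$.*
2. *If the instance is satisfiable, some $x\in\{\pm1\}^{d+1}$ has $|g_x(w)|\ge3^{-13}$ for all $|w|\le1$.*
3. *If it is unsatisfiable and $\|x\|_\infty=1$, there is $\omega$ with $|\omega|=1$ such that every holomorphic function on $\Omega$ uniformly within $\eta_1$ of $\zeta\mapsto g_x(\omega e^{\zeta/U})$ has a zero in $\Omega$.*

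*Proof.* Define

$$\Psi(\alpha,\beta;v)=\frac{\alpha+\beta}{2}\Big(1+\frac v2\Big)^{12}+\frac{\alpha-\beta}{2}\Big(1-\frac v2\Big)^{12}.$$

Suppose that both $|\alpha+\beta|$ and $|\alpha-\beta|$ lie in $[1/3,4]$. Write $-(\alpha-\beta)/(\alpha+\beta)=e^\lambda$, where $|\operatorname{Re}\lambda|\le\log12$ and $\pi\le|\operatorname{Im}\lambda|\le2\pi$. Then $\Psi$ vanishes at $v=2\tanh(\lambda/24)$, and $0.25<|v|<0.6$.

Thus, for every $|u|=1$, the nonzero function $\zeta\mapsto\Psi(\alpha,\beta;ue^\zeta)$ has a zero in $\Omega$. These functions form a compact family. By Hurwitz's theorem, there is an absolute $\eta_1>0$ such that every holomorphic function within $2\eta_1$ of one of them also has a zero in $\Omega$.

Let $\eta$ be the reciprocal of a sufficiently large absolute integer, and put $R=J^4/\eta$ and $U=J^2R/\eta$. For $1\le j\le J$, define

$$\psi_j(w)=\sum_{\omega}\frac1R\sum_{r=0}^{R-1}(\omega w)^r,$$

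where $\omega$ runs over the primitive $j$th roots of unity. The coefficients of $R\psi_j$ are Ramanujan sums and hence integers.

For $|w|\le1$, the term belonging to $\omega$ has modulus at most $\min\{1,2/(R|1-\omega w|)\}$. There are at most $J^2$ roots of order at most $J$, and their mutual distances are at least $4/J^2$. All terms except one therefore have total modulus at most $\eta$. Consequently, for each $|w|\le1$ there is $j$ with

$$|\psi_j(w)|\le1+\eta,\qquad \sum_{i\ne j}|\psi_i(w)|\le\eta.\tag{9}$$

Since $|\psi_i'|\le JR$ on the disk, we also have, for $\omega_j=e^{2\pi\mathrm i/j}$ and $w=\omega_je^{\zeta/U}$ with $\zeta\in\Omega$,

$$|\psi_j(w)-1|+\sum_{i\ne j}|\psi_i(w)|=O(\eta).\tag{10}$$

Now set

$$g_x(w)=x_0+\frac\eta d\sum_{i=1}^dx_iw^{2i}+\sum_{j=1}^J\Big[\Psi\big(x_0,\ell_j(x);\psi_j(w)w^U\big)-x_0\Big].$$

This expression is linear in $x$ and has the required form. On the disk, the $j$th bracket is $O(\|x\|_\infty|\psi_j(w)|)$, so (9) proves 1).

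For a satisfying assignment and $x_0=1$, (9) gives $g_x(w)=(1\pm v/2)^{12}+O(\eta)$ with $|v|\le1+\eta$. This proves 2) for small $\eta$.

For 3), we claim that some $j$ satisfies $|x_0\pm\ell_j(x)|\ge1/3$ for both signs. Otherwise, $|x_i-\sigma_ix_0|<1/3$ for suitable signs $\sigma_i$, and hence $|x_0|>2/3$. The assignment $\sigma$ violates some clause, for which $\ell_j(\sigma)=\pm3$. For this clause,

$$|x_0\pm\ell_j(x)|>2|x_0|-1>1/3,$$

a contradiction. With $j$ as claimed, (10) gives

$$g_x(\omega_je^{\zeta/U})=\Psi\big(x_0,\ell_j(x);\omega_j^Ue^\zeta\big)+O(\eta).$$

Since $|x_0\pm\ell_j(x)|\le4$, it remains only to choose $\eta$ so that this error is at most $\eta_1$. ∎

We now embed these polynomials in a network.

**Theorem 2.** *There is an absolute constant $E_0$ such that the following holds for every $\delta\in(0,1/2)$. Given a strictly lower triangular matrix $A$ with nonzero subdiagonal and rational entries of $O(\log n)$ bits, it is NP-hard to distinguish between these cases:*

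- *some $b\in\{0,\pm1\}^n$ has $\mathcal E(b)\le E_0$;*
- *every $b\in[-1,1]^n$ has $\mathcal E(b)\ge2^{n^{1/2-\delta}}$.*

*Proof.* Apply Lemma 3, again with $J$ as large as needed. Fix an integer $k_0>1/\delta$, and put $L=U^{k_0}$ and $n=4UL^2$. Define

$$f_{2iL+j}(z)=2^{-|j|}z^jg_i(z^L)\qquad(0\le i\le d,\ |j|<L,\ 2iL+j\ge0).$$

For all other $k\in\{0,\dots,n-1\}$, put $f_k(z)=2^{-L}z^k$. Each $f_k$ has degree less than $n$ and lowest term of degree $k$. The matrix $A$ of multiplication by $z$ modulo $z^n$ in this basis is therefore strictly lower triangular with nonzero subdiagonal.

Its nonzero entries are $1/2$, $1$, or $2$, except for those given by

$$zf_{(2i+1)L-1}=2\kappa_if_{(2i+1)L}+2\sum_l\tilde g_{i,l}f_{(l+1)L}\qquad(0\le i\le d),$$

$$zf_{(2i-1)L}=\frac1{\kappa_i}\Big(\frac12f_{(2i-1)L+1}-\sum_l\tilde g_{i,l}f_{(l-1)L+1}\Big)\qquad(1\le i\le d),$$

where $\tilde g_{i,l}=[w^l]\tilde g_i$. Thus every entry has $O(\log n)$ bits.

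For $\|b\|_\infty\le1$, the polynomial $h=F_b=\sum_kb_kf_k$ can be written as

$$h(z)=g_{X(z)}(z^L)+r(z),\qquad X_i(z)=\sum_{|j|<L}b_{2iL+j}2^{-|j|}z^j,\tag{11}$$

where entries of $b$ with negative index are zero. We have $|r(z)|\le n2^{-L}$ for $|z|\le1$, and $\|X(z)\|_\infty\le7$ for $2/3\le|z|\le3/2$. By Lemma 3, part 1),

$$\max_{|z|=1}|F_\xi(z)|=O(\|\xi\|_\infty)\qquad(\xi\in\mathbb R^n).\tag{12}$$

*Satisfiable instances.* Take $x$ from Lemma 3, part 2), set $b_{2iL}=x_i$, and set all other entries to zero. Then $|h|\ge3^{-13}$ on the closed unit disk. By (3), $K^{-1}\xi$ consists of the first $n$ Taylor coefficients of $F_\xi/h$. Parseval's identity and (12) give $\|K^{-1}\xi\|=O(\|\xi\|)$. Hence $\mathcal E(b)\le E_0$.

*Unsatisfiable instances.* Let $b\in[-1,1]^n$. We may assume that $h(0)=b_0\ne0$, since otherwise $K$ is singular. Put

$$\mu=\max_{|z|=1}\|X(z)\|_\infty.$$

Then $\mu\ge|b_0|$, because $b_0$ is the constant coefficient of $X_0$. Let $\alpha\in(0,1/4)$ be a sufficiently small absolute constant. We show that $\mathcal E(b)\ge e^{2\alpha L}$.

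If $\mu\le e^{-\alpha L}$, this follows because $1/b_0$ is an entry of $K^{-1}$.

Suppose that $\mu>e^{-\alpha L}$, and let the maximum be attained at $z_0$. The three circles theorem gives $\|X(z)\|_\infty=O(\mu)$ for $|\log|z||\le1/(\alpha L)$. The Schwarz lemma then yields

$$\|X(z_0e^\lambda)-X(z_0)\|_\infty=O(\alpha\mu)\qquad(|\lambda|\le4/L).\tag{13}$$

Apply Lemma 3, part 3), to $x=X(z_0)/\mu$ to obtain $\omega$. Choose $z_1=z_0e^{\mathrm i\vartheta}$ with $|\vartheta|\le\pi/L$ and $z_1^L=\omega$. By (11), (13), and Lemma 3, part 1),

$$\mu^{-1}h\big(z_1e^{\zeta/(LU)}\big)=g_x(\omega e^{\zeta/U})+O\big(\alpha+n2^{-L}e^{\alpha L}\big)\qquad(\zeta\in\Omega).$$

For small $\alpha$ and large $J$, the error is at most $\eta_1$. Thus $h$ has a zero $z_*$ with $|z_*|\le e^{-1/(2LU)}$, and so $|z_*|^n\le e^{-2L}$.

Let $\xi$ be the state with $F_\xi=1$. Since $1=f_0-2^L\sum_l\tilde g_{0,l}f_{lL}$, we have $\|\xi\|=O(2^L)$. Put $u=K^{-1}\xi$. By (3), $h(z)u(z)-1$ is divisible by $z^n$. By (12) and the Cauchy–Schwarz inequality, the moduli of its coefficients sum to $O(n\|u\|)$. Evaluating at $z_*$ gives

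$$1=O\big(ne^{-2L}\|u\|\big).$$

Therefore $\|K^{-1}\|\ge\|u\|/\|\xi\|\ge e^L$ for large $J$, which proves the claimed bound.

Finally, $n=4L^{2+1/k_0}$ implies $e^{2\alpha L}\ge2^{n^{1/2-\delta}}$ for large $J$. ∎

**Remark 3.** The networks in Theorem 2 are nilpotent and hence stable in discrete time. However, they have signed weights and large transient amplification. The theorem makes no claim for positive or contractive systems.

## V. Approximation of the indices with $p\ge0$

The assumption $p<0$ in Theorem 1 cannot be removed. To show this, we use the inequality of Brudnyi and Ganzburg [18]: if $f$ is a real polynomial of degree at most $d$, $\mathcal V\subset\mathbb R^r$ is a convex body, and $\mathcal U\subset\mathcal V$ has positive measure, then

$$\sup_{\mathcal V}|f|\le\Big(\frac{4r\operatorname{vol}\mathcal V}{\operatorname{vol}\mathcal U}\Big)^d\sup_{\mathcal U}|f|.\tag{14}$$

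**Theorem 3.** *Let $s=nm$, and let $B$ be uniformly distributed on the feasible box $\mathcal V$ of Problem 1 or Problem 2. With probability at least $1/2$,*

$$\Phi_p(B)\ge\frac{1}{64n^5m^2}\max_{B'\in\mathcal V}\Phi_p(B')\qquad\text{for all }p\in[0,1].$$

*Proof.* Let $\lambda_1(B)\ge\dots\ge\lambda_n(B)$ be the eigenvalues of $\mathcal C_T(B)$, and let $\varphi_k(B)$ be their $k$th elementary symmetric function. This is a nonnegative polynomial of degree at most $2k$ in the entries of $B$. By (14), the inequality

$$\varphi_k(B)\ge(8n^2m)^{-2k}\max_{\mathcal V}\varphi_k$$

fails with probability at most $1/(2n)$. With probability at least $1/2$, it holds for all $k$. Since $\prod_{i\le k}\lambda_i\le\varphi_k\le n^k\prod_{i\le k}\lambda_i$, we then have

$$\prod_{i\le k}\lambda_i(B')\le\prod_{i\le k}\big(64n^5m^2\lambda_i(B)\big)\qquad(1\le k\le n,\ B'\in\mathcal V).$$

The case $k=n$ proves the claim for $p=0$. For $p>0$, weak log-majorization implies the corresponding inequality between sums of $p$th powers [19, Ch. II]. ∎

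## VI. Conclusion

Removing candidate actuators and sparsity constraints does not make energy-based controllability maximization tractable. For a prescribed number of inputs, the worst-case and average energies are NP-hard to approximate within $2^{n^{1-\delta}}$, already on directed paths with one additional edge. For signed acyclic networks with one input in discrete time, even bounded and exponentially large optimal energies are NP-hard to distinguish.

Without a sparsity constraint, the determinant is thus the only index in the family $\Phi_p$ that both certifies controllability and escapes the exponential hardness of Theorem 1. Our reductions use directed networks and keep the number of inputs fixed. They do not determine the complexity of multi-input design for undirected networks, or of designs that may use additional inputs.
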